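# The Price of an Unknown Generation Order: A Square Law for Autoregressive Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive model with limited memory can be accurate in one generation order and poor in another. Recent methods extract an order from an any-order model, but their guarantees assume that the model's attention already displays it. We determine how well an order can be learned without such an assumption. Suppose that in some unknown order the past and future share $K$ bits of information on average. In that order, memory $O(K/\varepsilon)$ gives a loss within $\varepsilon$ per variable of the entropy. We prove that if the order must be found with $T$ queries to an any-order model, the optimal memory is
$$\Theta\!\left(\frac K\varepsilon+\frac{K^2}{\varepsilon^2\log T}\right).$$
Hiding the order thus essentially squares the memory, and the cost does not grow with the number of variables $D$. The algorithm trains continuous priorities by comparing forward and reversed prediction losses. It tolerates model error and, for fixed $K$ and $\varepsilon$, needs only $\operatorname{polylog}D$ examples and $D\operatorname{polylog}D$ predictions. The lower bound is unconditional. It holds for learners with adaptive access to exact conditional samples, and for predictors of any architecture.

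## 1 Introduction

The generation order determines what an autoregressive model must remember. When related variables are generated close together, a short context is enough. When they are scattered, the model may have to retain a constant fraction of everything it has produced. Text comes with a good order. Tables, poses and many other kinds of data do not.

Yang, Lyu and Hu (2026) propose to learn the order. Their method, OrderGPT, extracts continuous priorities from the attention of an any-order model, sorts them, and freezes the resulting permutation. On shuffled text it nearly recovers the left-to-right order. Its guarantee, however, concerns one family of first-order Markov chains and assumes that the attention graph is already close to the chain. This leaves the central question open: *if a good order exists, can it be found from an any-order model, and what is lost by not being told it?*

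We answer this question with capacity measured by memory. The only assumption on the data is that some order has small average information between past and future. This includes every hidden Markov model, with no mixing, stationarity or nondegeneracy condition. When that order is given, the required context length is known (Sharan et al., 2018). We show that an efficient learner achieves the square of this length, and we determine up to constant factors how much additional queries can help.

The algorithm rests on an identity. A variable's loss in one order, minus its loss in the reversed order, is in expectation a subgradient of a convex energy on priorities. This energy measures the information crossing the cuts of the order. We minimize it under a random perturbation. A block of $\ell$ variables collects a perturbation of size about $\sqrt\ell$, while separating it costs about $K$ bits. At perturbation strength $\varepsilon$, blocks therefore separate at length $(K/\varepsilon)^2$.

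The lower bound shows that no method does better. We construct short-memory sources that cannot be distinguished, below this length, from random codes that have no good order.

## 2 Preliminaries

**Generation order and memory.** Let $X\sim P$ have $D\ge2$ variables over an alphabet of size $V\ge 2$. Logarithms are in base two. A *memory-$s$ predictor* along an order $\pi$ has states $m_0,\dots,m_D\in\{0,1\}^s$, with $m_0$ fixed. It predicts $X_{\pi_t}$ from $m_{t-1}$ and computes $m_t$ from $(m_{t-1},X_{\pi_t})$. Both maps are arbitrary and may depend on $t$ and $P$. This covers finite-precision recurrent models and Transformers with a bounded cache.

Let $\Gamma_s(\pi)$ be the infimum over these predictors of the expected log loss per variable, minus $H(P)/D$. For the best predictor that reads only the last $w$ variables, the excess loss is
$$\Delta_w(\pi)=\frac1D\sum_{t=1}^D H\big(X_{\pi_t}\mid X_{\pi_{t-w}},\dots,X_{\pi_{t-1}}\big)-\frac{H(P)}D,$$
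where indices below one are omitted. Thus $\Gamma_{\lceil w\log V\rceil}(\pi)\le\Delta_w(\pi)$.

**Predictive information.** Define
$$K(\pi)=\frac1D\sum_{t=1}^D I\big(X_{\pi_{\le t}};X_{\pi_{>t}}\big),\qquad K(P)=\min_\pi K(\pi).$$
An arbitrarily shuffled hidden Markov model with $r$ states has $K(P)\le\log r$. A source generated exactly with $s$ bits of memory, in any order, has $K(P)\le s$.

**Any-order access.** An any-order predictor $q$ receives a target ID and a sequence of revealed IDs and values. It returns a distribution for the target. We call it *$\eta$-accurate* if, for every sequence $a_1,\dots,a_n$ of distinct IDs,
$$\mathbb E\sum_{t=1}^n-\log q(X_{a_t}\mid X_{a_{<t}})\le H(X_{a_1},\dots,X_{a_n})+\eta n.$$
Our algorithm only evaluates such a predictor on examples from $P$. The lower bound allows stronger access. A *conditional query* specifies any partial assignment and returns an exact sample from $P$ conditioned on it, or $\bot$ if the assignment has probability zero.

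**Earlier guarantees.** Minimizing $K(\pi)$ is a submodular linear ordering problem, whose approximation ratio in the value-oracle model is $\Theta(\sqrt{D/\log D})$ (Katzelnick and Schwartz, 2023; Abboud and Schwartz, 2026). Combining that ratio with the known-order bound gives a context length that grows almost as $\sqrt D$. We build on the random-sign method of Svitkina and Fleischer (2011) and obtain a length that does not grow with $D$. Appendix B gives further comparisons.

## 3 Hiding the Order Squares the Memory

We first compare the best order with a random order. We then locate the learnable orders between them.

### 3.1 Best Orders and Random Orders

**Proposition 1.** *Every order satisfies $\Delta_w(\pi)\le K(\pi)/w$. For every even $D$, there is a source with $K(P)\le1$ for which a uniformly random order has $\mathbb E\,\Gamma_s(\pi)\ge\frac14-\frac{2s}{D}$.*

The first statement is a finite-length form of the bound of Sharan et al. (2018). The second shows that order selection can reduce memory from linear to constant.

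### 3.2 The Square Law

Let $s^\star(D,K,\varepsilon,T)$ be the least $s$ with the following property. Some learner makes at most $T$ conditional queries and, for every $P$ with $K(P)\le K$, returns with probability at least $2/3$ an order $\hat\pi$ satisfying $\Gamma_s(\hat\pi)\le\varepsilon$.

**Theorem 1 (square law).** *Let $V=3$. There is an absolute constant $C_0$ such that, whenever $K\ge C_0$, $0<\varepsilon\le1/128$, $D\ge(K/\varepsilon)^2$ and $T\ge D^{C_0}$,*
$$s^\star(D,K,\varepsilon,T)=\Theta\!\left(\frac K\varepsilon+\frac{K^2}{\varepsilon^2\log T}\right).$$
*The upper bound is attained by a sliding-window predictor and a learner running in time polynomial in $T$. The lower bound holds even if, in the hidden order, every cut carries at most $K$ bits and the source is generated exactly with $O(K/\varepsilon)$ bits of memory.*

Matching the known-order bound within a constant factor therefore requires $2^{\Omega(K/\varepsilon)}$ queries. When $K/\varepsilon=\sqrt D$, the best order needs $O(\sqrt D)$ bits, while a learner with polynomially many queries can guarantee no less than $\Omega(D/\log D)$. The loss is due entirely to the order, since the final predictor may be designed with full knowledge of $P$.

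### 3.3 A Short-Memory Source That Looks Unstructured

For the lower bound, place $M$ bits on a hidden cycle and impose a random constraint on each window of $k$ consecutive bits. The uniform distribution on solutions needs only $O(k)$ memory along the cycle.

A set of IDs chosen without knowledge of the cycle is spread evenly around it, up to fluctuations of order $\sqrt M$. When $k$ is much larger than this, the constraints behave like a single global random code. The difficulty is that a learner sees values, and can splice earlier answers into later queries. Appendix A.4 controls all such strategies and shows that $2^{\Omega(k^2/M)}$ queries are needed to detect the cycle.

## 4 The Information Teacher

### 4.1 From Prediction Losses to Priorities

For a set $A$ of IDs, let $f_A(S)=I(X_S;X_{A\setminus S})$. Give priorities $z\in[0,1]^A$ the energy
$$\mathcal E_A(z)=\int_0^1 f_A(\{i:z_i>u\})\,du.$$
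This is the Lovász extension of $f_A$. For the cut function of a weighted graph it would equal $\sum_{i<j}W_{ij}|z_i-z_j|$, a relative of the Laplacian energy used by OrderGPT. Unlike a graph energy, it accounts for dependencies among any number of variables.

Sort $A$ by decreasing priority as $a_1,\dots,a_n$. On one example $x$, run the predictor in this order and in its reversal, and set
$$g_{a_t}=-\log q(x_{a_t}\mid x_{a_1},\dots,x_{a_{t-1}})+\log q(x_{a_t}\mid x_{a_n},\dots,x_{a_{t+1}}).\tag{1}$$
For an exact predictor, $\mathbb Eg$ is a subgradient of $\mathcal E_A$ at $z$.

### 4.2 Recursive Ordering

The teacher splits a set $A$ of size $n\ge2$ in three steps. Appendix A.2 specifies the parameters.

1. Draw independent uniform signs $\xi_i$, and put $\sigma_i=(\xi_i-\bar\xi)/2$, where $\bar\xi$ is their mean.
2. For each strength $\lambda$ on a geometric grid, start at $z=0$ and repeatedly update $z\leftarrow\operatorname{clip}_{[0,1]}(z-\gamma(g-\lambda\sigma))$, using a fresh example each time.
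3. Repeat with new signs. Among the prefixes of all orders visited, choose the one with the least estimated information per separated variable, including a penalty for estimation error.

The teacher then orders the two parts recursively and concatenates them.

**Theorem 2 (order learning).** *Let $0<\eta\le1/2$ and $0<\delta<1$, and let $\tau\ge1$ be an integer. Given examples from any $P$ and an $\eta$-accurate predictor, the teacher returns an order $\hat\pi$ such that, with probability at least $1-\delta$, simultaneously for all $w\ge1$,*
$$\Delta_w(\hat\pi)\le C\,K(P)\left(\frac1w+\frac1{\sqrt{w\tau}}\right)+C\,(K(P)+1)\sqrt\eta\,\log D.\tag{2}$$
*Here $C$ is an absolute constant. The teacher uses $2^{O(\tau)}\operatorname{poly}(\log(DV/\delta)/\eta)$ examples, and at most $D$ times that many predictions and arithmetic operations.*

**One order for all budgets.** The teacher needs neither $K(P)$ nor $w$. The proof also gives blocks of length at most $w$ such that $q$ itself attains (2), up to an additional $\eta$, when its cache is cleared between blocks.

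**Learning from examples alone.** If some order has at most $K$ bits across every cut, where $K\ge1$, the predictor can be learned in time $(DV)^{O(K/\eta)}$ (Appendix A.6). Hence, for fixed $\varepsilon$ and $V$, any shuffled hidden Markov model with $\operatorname{poly}(D)$ states can be ordered from ordinary samples in quasi-polynomial time, with window $O(\log D)$ and excess loss $\varepsilon$. This follows by taking $\tau=\lceil\log D\rceil$.

## 5 Discussion

An accurate any-order model reveals a useful fixed order whenever the data have small predictive information in some order. Theorem 1 gives the worst-case price of finding it, up to constants.

The results concern memory and average log loss. They do not concern the output-rank capacity studied by Yang, Lyu and Hu, and they do not show that trained attention aligns with the hidden order. Accuracy is needed along the orders that the teacher visits. Uniform random-order training alone need not provide this, although the proof permits a separately fine-tuned predictor for each order. The hard sources use large random tables, so additional structure may allow a smaller price on particular model families.

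---

# Supplementary Material

## A Theoretical Analysis and Complete Proofs

Throughout, $C,c>0$ are absolute constants that may change between lines. We write $H(S)=H(X_S)$, and $v(S)=\sum_{i\in S}v_i$ for a vector $v$.

### A.1 Blocks and memory

For disjoint sets $J_1,\dots,J_r$ with union $A$, the chain rule gives
$$\sum_aH(J_a)-H(A)=\sum_{a\ge2} I(X_{J_{<a}};X_{J_a})\le\sum_{a\ge2}I(X_{J_{<a}};X_{J_{\ge a}}).\tag{A.1}$$

**Lemma A.1 (block bounds).** *Divide an order $\pi$ into consecutive blocks $J_a$.*

*(a) If every block has size at most $w$, then $D\Delta_w(\pi)\le\sum_aH(J_a)-H(P)$.*

*(b) Under any law of $X$, a memory-$s$ predictor has expected total loss at least $H(J_a)-s$ on $J_a$.*

**Proof.** For (a), each window contains the earlier members of the current block, and conditioning reduces entropy. For (b), the state $m$ at the start of the block determines a predicted law for the whole block. The expected loss is therefore at least $H(X_{J_a}\mid m)\ge H(J_a)-s$. ∎

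**Proof of Proposition 1.** Cut $\pi$ after every position in one residue class modulo $w$. For some class, these cuts carry total information at most $DK(\pi)/w$. Apply (A.1) and Lemma A.1(a).

For the second statement, take $D/2$ independent uniform bits and duplicate each. Placing copies together gives $K(P)\le1$. The two halves $J_1,J_2$ of a random order separate each pair with probability at least $1/2$. Hence $\mathbb E[H(J_1)+H(J_2)-H(P)]\ge D/4$. Apply Lemma A.1(b). ∎

### A.2 Finding one split

Mix $q$ with the uniform distribution, with weight $\eta/2$ on the latter. This increases each loss by at most $\eta$. The new predictor is $\zeta$-accurate with losses in $[0,B]$, where
$$\zeta=2\eta\le1,\qquad B=\log(2V/\eta).$$
The teacher draws $R=\lceil4\cdot11^\tau\ln(2D/\delta)\rceil$ sign vectors. For each, it tries every power of two $\lambda\in[\zeta,B]$, with step size $\gamma=\zeta/(4B^2)$ and $N=\lceil4B^2/\zeta^2\rceil$ steps.

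Fix $A$ of size $n\ge2$. Write $f=f_A$ and $b(S)=\min(|S|,n-|S|)$. Since $\sigma(A)=0$ and $|\sigma_i|\le1$, we have $\sigma(S)\le b(S)$.

For an ordering $a_1,\dots,a_n$ of $A$, define
$$y_{a_t}=H(X_{a_t}\mid X_{a_{<t}})-H(X_{a_t}\mid X_{a_{>t}}).$$
Summed over $S$, the first terms give at most $H(S)$. The subtracted terms give at least $H(X_S\mid X_{A\setminus S})$. Both comparisons are equalities for a prefix. Thus
$$y(S)\le f(S)\ \text{ for all }S,\qquad y(S)=f(S)\ \text{ for prefixes }S.\tag{A.2}$$
The vector in (1) satisfies
$$\mathbb Eg=y+e-e',\qquad e,e'\ge0,\qquad e(A),\,e'(A)\le\zeta n,\tag{A.3}$$
where $e,e'$ are the expected conditional KL errors in the two directions.

**Lemma A.2 (descent).** *Fix $\sigma$, $0<\lambda\le B$ and $Z\subseteq A$ with $\lambda\sigma(Z)\ge f(Z)+9\zeta n$. With probability at least $1/2$, some visited order has a nonempty proper prefix $S$ with $f(S)+5\zeta n\le\lambda b(S)$.*

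**Proof.** Let $z^j,g^j,y^j$ be the vectors at step $j$. Clipping does not increase the distance to $\mathbf 1_Z$, and $\|g^j-\lambda\sigma\|_\infty\le2B$. Expanding $\|z^{j+1}-\mathbf 1_Z\|_2^2$ and summing over $j$ gives
$$\frac1N\sum_j\langle g^j-\lambda\sigma,\,z^j-\mathbf 1_Z\rangle\le\frac n{2\gamma N}+2\gamma B^2n\le\zeta n.$$
Each $\langle g^j,z^j-\mathbf 1_Z\rangle$ lies in $[-Bn,Bn]$. By the Azuma–Hoeffding inequality, replacing each $g^j$ by its conditional mean increases the average by at most $\zeta n$, except with probability $\exp(-N\zeta^2/(2B^2))<1/2$. By (A.3), replacing that mean by $y^j$ costs at most $2\zeta n$.

Integrating (A.2) over level sets gives $\langle y^j,z^j\rangle=\mathcal E_A(z^j)$. Also $y^j(Z)\le f(Z)$. Hence, for some $j$,
$$\mathcal E_A(z^j)-\lambda\langle\sigma,z^j\rangle\le f(Z)-\lambda\sigma(Z)+4\zeta n\le-5\zeta n.$$
The left side is an average of $f(S)-\lambda\sigma(S)$ over level sets of $z^j$. One of them satisfies $f(S)+5\zeta n\le\lambda\sigma(S)\le\lambda b(S)$. In particular, $b(S)>0$. ∎

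Fix an order $\rho$ attaining $K(P)$, and define
$$I_{\rho_t}=I(X_{\rho_{\le t}};X_{\rho_{>t}}),\qquad \kappa_A=\frac1n\sum_{i\in A}I_i,$$
$$\Lambda_A=\kappa_A\left(\frac1n+\frac1{\sqrt{n\tau}}\right)+(\kappa_A+1)\sqrt\zeta.$$

**Lemma A.3 (random signs favor a good split).** *With probability at least $11^{-\tau}/2$ over the signs, some $Z\subseteq A$ has $\sigma(Z)>0$ and*
$$\lambda^*:=\frac{f(Z)+9\zeta n}{\sigma(Z)}\le C\Lambda_A.$$

**Proof.** List $A$ in the order induced by $\rho$. By data processing, the prefix ending at $i$ has $f$-value at most $I_i$. Let $\ell=\lceil1/\zeta\rceil$.

A sum $Y_m$ of $m$ independent signs has $\mathbb EY_m^2=m$ and $\mathbb EY_m^4\le3m^2$. The Paley–Zygmund and Hölder inequalities give
$$\Pr[Y_m\ge\sqrt m/2]\ge3/32>1/11,\qquad\mathbb E|Y_m|\ge\sqrt{m/3}.$$

*Case $n<1024\ell$.* At least $n/4$ integers lie in $[n/4,3n/4]$. Some prefix $Z$ with size $t$ in this range therefore has $f(Z)\le4\kappa_A$.

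Divide $Z$ into $u=\min(t,\tau)$ groups, each of size at least $t/(2u)$. With probability at least $11^{-\tau}/2$, every group's sign sum is at least half the square root of its size, and $\xi(A\setminus Z)\le0$. On this event,
$$\sigma(Z)=\frac12\Big[\big(1-\tfrac tn\big)\xi(Z)-\tfrac tn\,\xi(A\setminus Z)\Big]\ge\frac18\sqrt{\frac{tu}8}\ge\frac{\min(n,\sqrt{n\tau})}{100}.$$
Thus $\lambda^*\le C\kappa_A(1/n+1/\sqrt{n\tau})+C\zeta\sqrt n$. In this case $\zeta\sqrt n\le C\sqrt\zeta$.

*Case $n\ge1024\ell$.* Cut the list at one residue class modulo $\ell$, chosen so that the values $I_i$ at the cuts sum to at most $\kappa_An/\ell$. Let $Z$ be the union of the resulting blocks $J$ with $\xi(J)>0$. Subadditivity and (A.1) give
$$f(Z)\le\sum_JH(J)-H(A)\le\kappa_An/\ell.$$
At least $n/(2\ell)$ blocks have length $\ell$. Hence $Y=\sum_J|\xi(J)|$ has mean at least $n/(4\sqrt\ell)$ and variance at most $n$. By Chebyshev's inequality, with probability at least $1/2$ both $Y\ge\mathbb EY-2\sqrt n$ and $|\xi(A)|\le2\sqrt n$. Then
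$$\sigma(Z)=\frac{\sigma(Z)-\sigma(A\setminus Z)}2\ge\frac{Y-|\xi(A)|}4\ge\frac n{32\sqrt\ell}.$$
Therefore $\lambda^*\le32\sqrt\ell\,(\kappa_A/\ell+9\zeta)\le C(\kappa_A+1)\sqrt\zeta$. ∎

**Selecting the split.** Let $N'$ be the number of orders visited. For each nonempty proper prefix $S$ of each such order, let $\hat f(S)$ be the mean of $g(S)$ over $\lceil CB^2\zeta^{-2}\log(N'D/\delta)\rceil$ fresh examples. The teacher selects the prefix $S_A$ that minimizes the score
$$\frac{\hat f(S)+3\zeta n}{b(S)}.$$

**Lemma A.4 (the selected split).** *With probability at least $1-\delta/D$,*
$$f(S_A)\le C\Lambda_A\,b(S_A),\qquad b(S_A)\ge\frac{\zeta n}{16B}.$$

**Proof.** By (A.2), (A.3) and Hoeffding's inequality, all estimates satisfy $|\hat f(S)-f(S)|\le2\zeta n$, except with probability $\delta/(2D)$. Every score then lies between $(f(S)+\zeta n)/b(S)$ and $(f(S)+5\zeta n)/b(S)$.

Since $f(S)\le Bb(S)$, a prefix of size $\lfloor n/2\rfloor$ has score at most $B+15\le16B$. This proves the second assertion.

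Consider a sign vector satisfying Lemma A.3, and note that $\lambda^*\ge\zeta$. If $\lambda^*>B/2$, the preceding score is at most $32\lambda^*$. Otherwise the grid contains some $\lambda\in[\lambda^*,2\lambda^*]$, and Lemma A.2 gives a score at most $2\lambda^*$ with probability at least $1/2$.

Each draw of signs therefore produces a score at most $C\Lambda_A$ with probability at least $11^{-\tau}/4$. All $R$ draws fail with probability at most $\delta/(2D)$. ∎

### A.3 Proof of Theorem 2

Call the sets in the recursion *cells*. At most $D-1$ cells are split, and each depth uses fresh randomness. Lemma A.4 thus holds for every split with probability at least $1-\delta$. Assume that it does.

**Loss.** The maximal cells of size at most $w$ are consecutive blocks of $\hat\pi$. Splitting $A$ increases the sum of cell entropies by exactly $f_A(S_A)$. Lemma A.1(a) gives
$$D\Delta_w(\hat\pi)\le\sum_{|A|>w}f_A(S_A)\le C\sum_{|A|>w}\Lambda_A\,b(S_A).\tag{A.4}$$

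Consider the cells with size in $(2^{j-1},2^j]$. Each has at most one child in the same range, necessarily its larger child. These cells form chains whose top cells are disjoint.

In a chain with top cell $A_0$, the smaller sides of the splits are disjoint subsets of $A_0$. Their sizes sum to at most $|A_0|\le2^j$. Every cell in the chain also has $\kappa_A\le2^{1-j}\sum_{i\in A_0}I_i$. Summing over the chains in this size range,
$$\sum b(S_A)\le D,\qquad\sum\kappa_A\,b(S_A)\le2DK(P).$$
The range therefore contributes at most
$$CD\Big[K(P)\big(2^{-j}+(2^j\tau)^{-1/2}\big)+(K(P)+1)\sqrt\zeta\Big]$$
to (A.4). Summing over $j\le\lceil\log D\rceil$ with $2^j>w$ proves (2).

**Cost.** Each child has at most a fraction $1-\zeta/(16B)$ of its parent's size. The depth is thus $O(B\zeta^{-1}\log D)$, and the teacher stops with an arbitrary order if this bound is exceeded. Cells at one depth are disjoint and can share their examples. Each depth uses $2^{O(\tau)}\operatorname{poly}(\log(DV/\delta)/\eta)$ examples, and at most that many predictions and operations per variable. ∎

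### A.4 The hidden cycle cannot be detected

Let $4\le k\le M$, with $k$ even. Put $\theta=2^{-3/4}$ and $p=\theta^M$. We compare two random subsets of $\{0,1\}^M$.

- The *unstructured code* $\mathcal X_0$ contains each point independently with probability $p$.
- For the *cycle code* $\mathcal X_1$, choose a uniform bijection $\rho:\mathbb Z_M\to[M]$, and let $W_j=\{\rho(j),\dots,\rho(j+k-1)\}$. Independently allow each pair $(j,u)$, where $u\in\{0,1\}^{W_j}$, with probability $\theta$. The code consists of the points $x$ for which every $(j,x_{W_j})$ is allowed.

A *subcube query* names a subcube $Q$, obtained by fixing some coordinates. It returns a uniform point of $\mathcal X\cap Q$, or $\bot$ if this set is empty. Write $\mu(Q)=p|Q|$.

Except with probability $Ce^{-cM}$, the code $\mathcal X_0$ has two properties.

- **(G1)** Distinct points differ in more than $M/10$ coordinates.
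- **(G2)** Every subcube with $\mu(Q)\ge M^2$ contains $(1\pm\frac1{20})\mu(Q)$ points.

Indeed, the expected number of pairs violating (G1) is at most $2^M2^{0.47M}p^2=2^{-0.03M}$. By the Chernoff bound, (G2) fails with probability at most $2\cdot3^Me^{-M^2/1200}$.

**Theorem A.1 (indistinguishability).** *For every adaptive algorithm making $T$ subcube queries, the transcripts under $\mathcal X_0$ and $\mathcal X_1$ have total variation distance at most $CT^2M^4e^{-ck^2/M}$.*

**Proof: a product formula for the transcript.** Fix the algorithm's coins. Put $\nu=TM^22^{-k/4}$. We may assume $\nu\le1/2$, since otherwise the bound is trivial.

Let $Q_t$ be query $t$, and let $N_t=|\mathcal X\cap Q_t|$. Add to the transcript an independent exponential variable $\omega_t$ of rate $N_t$, with $\omega_t=\infty$ when $N_t=0$. This cannot decrease the distance. It also removes the normalizing factor: a returned point and $\omega_t$ have joint density
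$$N_t^{-1}\cdot N_te^{-\omega_tN_t}=e^{-\omega_tN_t}.$$

For a fixed extended transcript, let $F$ be the set of returned points and let
$$a_x=\exp\Big(-\sum_{t:\,x\in Q_t}\omega_t\Big).$$
Given $\mathcal X$, the transcript has density $\mathbf 1\{F\subseteq\mathcal X\}\prod_{x\in\mathcal X}a_x$. This includes the answers $\bot$, for which $a_x=0$ throughout $Q_t$. Averaging over the unstructured code gives
$$d_0=p^{|F|}\prod_{x\in F}a_x\prod_{x\notin F}\big(1-p(1-a_x)\big).$$

**Comparison with the cycle code.** Fix $\rho$. The event $F\subseteq\mathcal X_1$ requires at most $M|F|$ specified pairs to be allowed, so its probability is at least $p^{|F|}$. Given this event, the other pairs remain independent. A point $x$ then belongs to the code with probability
$$p_x=\theta^{M-|U(x)|},\qquad U(x)=\{j:x_{W_j}=v_{W_j}\text{ for some }v\in F\}.$$

Harris's inequality (1960) states that, for nonnegative decreasing functions of independent bits, the expectation of their product is at least the product of their expectations. Apply it to the functions $1-(1-a_x)\mathbf 1\{x\in\mathcal X_1\}$. The density under the cycle code satisfies
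$$d_\rho\ge p^{|F|}\prod_{x\in F}a_x\prod_{x\notin F}\big(1-p_x(1-a_x)\big).$$
Factors with $U(x)=\emptyset$ equal those in $d_0$. Also, $1-a_x\le\sum_{t:x\in Q_t}\min(1,\omega_t)$. Therefore, when $d_0>0$,
$$1-\frac{d_\rho}{d_0}\le\sum_t\min(1,\omega_t)\,\beta_t,\qquad\beta_t=\sum_{\substack{x\in Q_t\setminus F\\U(x)\ne\emptyset}}p_x.\tag{A.5}$$

**A typical cycle.** Run the algorithm on $\mathcal X_0$ and draw $\rho$ independently. Let $\phi_t$ be the fraction of coordinates left free by $Q_t$. Consider two conditions.

- **(R1)** No two distinct points of $F$ agree on $k/2$ consecutive positions of the cycle.
- **(R2)** For every $t$, each interval $J$ of the cycle contains at most $\phi_t|J|+k/4$ free coordinates of $Q_t$.

Given (G1), condition (R1) fails with probability at most $T^2M(0.9)^{k/2}$. By Hoeffding's inequality for sampling without replacement, (R2) fails with probability at most $TM^2e^{-k^2/(8M)}$.

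**Counting spliced points.** We claim that (R1) and (R2) imply
$$\beta_t\le2\nu\max(1,\mu(Q_t)).\tag{A.6}$$

Take $x\notin F$ with $U(x)\ne\emptyset$. By (R1), each $j\in U(x)$ matches a unique point of $F$. Suppose that $j,j+d\in U(x)$ with $1\le d\le k/2$. Their windows share at least $k/2$ consecutive positions, so they match the same point. Every window between them then matches that point too.

It follows that $U(x)\ne\mathbb Z_M$, since otherwise $x\in F$. Thus $U(x)$ consists of $r\ge1$ maximal runs, separated by $r$ gaps. Each run matches one point of $F$, and each gap has length at least $k/2$. There are at most $(M^2T)^r$ choices for the runs and their matching points. Fix such a choice.

A gap with indices $j+1,\dots,j+g$ contributes the factor $2^{-3g/4}$ to $p_x$. Among its positions, only $j+k,\dots,j+g$ can lie outside all matched windows. There are two cases.

- If $g<k$, there is no such position. The gap contributes at most $2^{-3k/8}\le2^{-k/4}$.
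- If $g\ge k$, these positions form an interval $J$ of length $g-k+1$. By (R2), summing over their values in $Q_t$ gives a contribution at most
$$2^{\phi_t|J|+k/4-\frac34(|J|+k-1)}\le2^{-k/4}\,2^{(\phi_t-3/4)|J|}.$$

All remaining coordinates are determined by the matching points. The intervals $J$ are disjoint, and $\mu(Q_t)=2^{(\phi_t-3/4)M}$. The fixed choice therefore contributes at most $2^{-rk/4}\max(1,\mu(Q_t))$ to $\beta_t$. Since $\sum_{r\ge1}\nu^r\le2\nu$, this proves (A.6).

**Conclusion.** Condition on a code $\mathcal X_0$ satisfying (G2) and on the earlier answers. Then
$$\max(1,\mu(Q_t))\;\mathbb E\min(1,\omega_t)\le M^2.$$
This is immediate when $\mu(Q_t)<M^2$. Otherwise it follows from $\mathbb E\omega_t=1/N_t\le2/\mu(Q_t)$.

The distance between the joint laws of $\rho$ and the extended transcript is $\mathbb E(1-d_\rho/d_0)_+$, with the expectation taken in the unstructured experiment. By (A.5) and (A.6), it is at most
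$$Ce^{-cM}+T^2M(0.9)^{k/2}+TM^2e^{-k^2/(8M)}+2\nu TM^2.$$
Since $M\ge k\ge k^2/M$, the theorem follows. ∎

### A.5 Proof of Theorem 1

Let $8$ divide $M$. Given a code $\mathcal X$ and an order $\pi$ of $[M]$, divide $\pi$ into eight equal consecutive blocks $J_a$. With $X$ uniform on $\mathcal X$, put $h=\frac1M\sum_aH(J_a)$. Put $h=0$ if the code is empty. Call the pair $(\mathcal X,\pi)$ *hard* if $h\ge7/8$ and $|\mathcal X|\le2^{3M/8}$.

**Lemma A.5 (the returned order is hard).** *There is $c_1\in(0,1)$ such that the following hold for all sufficiently large $M$.*

*(a) If $\mathcal X_0$ satisfies (G2), every order is hard.*

*(b) Suppose $k\le M\le T$ and $M\le c_1k^2/\log T$. Any algorithm making $T$ subcube queries to $\mathcal X_1$ returns a hard order with probability at least $0.9$.*

**Proof.** A subcube fixing at most $M/8$ coordinates has $\mu\ge2^{M/8}\ge M^2$. Under (G2), each bit therefore has conditional probability $\frac12\pm\frac1{40}$ given the earlier bits of its block. Binary entropy satisfies $H_2(u)\ge4u(1-u)$, so $h\ge1-1/400$. Also $|\mathcal X_0|\le1.05\cdot2^{M/4}$. This proves (a).

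For (b), append a test with two more queries. Sample a codeword and choose a uniform position. Resample the codeword conditioned on the earlier bits in that position's block. Accept if the two samples agree at that position, or if the code is empty.

Under (G2), the test accepts with probability at most $\frac12+\frac1{800}$. For small $c_1$ and large $M$, Theorem A.1 then bounds its acceptance probability under $\mathcal X_1$ by $\frac12+\frac1{200}$.

For any fixed nonempty code and order, let $u$ be the conditional probability that the tested bit is one. The acceptance probability is $1-2\,\mathbb E[u(1-u)]\ge1-h/2$. The same lower bound holds for the empty code. Thus $\mathbb E(1-h)\le0.01$, and $\Pr[h<7/8]\le0.08$.

Finally, $\mathbb E|\mathcal X_1|=2^{M/4}$, so the size condition fails with probability at most $2^{-M/8}$. ∎

**The hard sources.** Set $\alpha=64\varepsilon\le1/2$. Let $k$ be the largest multiple of $8$ with $1+2\alpha k\le K$. For large $C_0$, we have $k=\Theta(K/\varepsilon)$ and $\alpha k\ge8$, and $k$ exceeds any required constant.

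Let $M_1$ be the largest multiple of $8$ not exceeding $c_1k^2/\log T$, and put $M=\max(k,M_1)$. Then $M\le D\le T$, and
$$M=\Omega\!\left(\frac K\varepsilon+\frac{K^2}{\varepsilon^2\log T}\right).$$

Divide the IDs into $\lfloor D/M\rfloor$ groups of size $M$. Assign the leftover IDs a constant third symbol, called *blank*. If $M_1\ge k$, give each group an independent cycle code. Otherwise give each group a fixed code satisfying (G2).

Given the codes, the groups are independent under $P$. Each is a uniform codeword with probability $\alpha$ and is entirely blank otherwise. A group whose code is empty is always blank.

**The hidden order.** List the groups consecutively, following each cycle. For a uniform codeword, a prefix is independent of the remaining bits given its first and last $k$ bits. This holds because every constraint meeting both sides uses only those bits of the prefix. For an unstructured code, $M=k$ and the same statement is trivial in any order.

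Including the bit that indicates whether the group is blank, every cut carries at most $1+2\alpha k\le K$ bits. Storing this indicator and those $2k$ bits generates $P$ exactly.

**The learned order.** A conditional query to $P$ can be answered group by group, with at most one subcube query per group:

- If the group has no assigned value, toss an $\alpha$-coin and, on success, query the full cube. Return blanks if the coin or the query fails.
- If its assigned values are all binary, query their subcube.
- If they are all blank, return blanks.
- If they are mixed, return $\bot$.

The overall answer is $\bot$ if any group returns $\bot$.

Fix a group and simulate the other codes internally. Lemma A.5 shows that the order induced on this group is hard with probability at least $0.9$. By Markov's inequality, with probability at least $0.8$, at least half of the groups are hard.

**The memory bound.** On this event, consider any predictor with memory $s\le M/32$. Fix the values of all groups but one. The predictor then acts as a memory-$s$ predictor on the remaining group, whose law is unchanged. Its expected loss there is at least the group's entropy.

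For a hard group, condition also on its being nonblank and apply Lemma A.1(b) to the eight blocks. The expected loss is at least $\alpha(7M/8-8s)$, while the entropy is at most $1+3\alpha M/8$. The excess is at least
$$\alpha(M/2-8s)-1\ge\alpha M/4-1\ge\alpha M/8.$$
At least $D/(4M)$ groups are hard, so $\Gamma_s(\hat\pi)\ge\alpha/32=2\varepsilon$.

Averaged over the sources, the learner succeeds with probability at most $0.2$. It therefore fails the required guarantee on some source. Hence $s^\star>M/32$.

**The upper bound.** Conditional queries can implement an $\eta$-accurate predictor. Put $u=\eta/54$. For each target and partial assignment of positive probability, estimate the target's conditional law from $O(D/\eta^2)$ samples, and mix it with the uniform law with weight $u$.

There are at most $D4^D$ such entries. With probability at least $0.99$, all empirical probabilities are within $u$ of the truth. After mixing, each probability is at least $u/3$ and has error at most $2u$. Thus $\chi^2\le36u$, and the KL error is at most $54u=\eta$. Entries are generated only when first requested.

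Apply Theorem 2 with $\delta=0.1$, $\eta=c\,\varepsilon^2/(K\log D)^2$ and $\tau=\lfloor c\log T\rfloor$. The number of queries is $2^{O(\tau)}D^{O(1)}$, which is at most $T$ for small $c$ and large $C_0$. By (2), a window of length
$$w=O\!\left(\frac K\varepsilon+\frac{K^2}{\varepsilon^2\tau}\right)$$
has excess loss at most $\varepsilon$. It occupies $O(w)$ bits. ∎

The same simulation transfers the lower bound to learners that work with every $\eta$-accurate predictor and may read its probabilities. In that model, $\log T$ is replaced by $\log(T/\eta)$.

### A.6 Learning the predictor from examples

**Proposition A.1.** *Suppose that in some order every cut carries at most $K$ bits, where $K\ge1$. For $0<\eta\le 1/2$, an $\eta$-accurate predictor can be computed from ordinary samples, with probability at least $0.99$, in time $(DV)^{O(K/\eta)}$.*

**Proof.** Let $\ell=\lceil2K/\eta\rceil$. Consider any reveal sequence on a set $A$. Divide $A$ into blocks of $\ell$ consecutive members in the hidden order, allowing a shorter last block. Predict each variable from the previously revealed members of its block. By (A.1), the total loss is at most $H(A)+\eta|A|/2$. Choosing the best set of fewer than $\ell$ revealed variables for each prediction is therefore $\eta/2$-accurate.

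For every set of at most $\ell$ IDs, compute the add-one estimate of its law from $N=(DV)^{C\ell}$ examples. The expected KL error is at most $2V^\ell/N$. By Markov's inequality and a union bound, all these errors are at most $\eta/4$ with probability at least $0.995$. The chain rule gives the same bound for their conditionals.

These conditionals have losses at most $\log(N+V^\ell)$. A second sample of size $N$ estimates all their expected losses within $\eta/8$, with probability at least $0.995$. For each prediction, use the available conditional with the least estimated loss. This adds at most $\eta/2$ per variable. ∎

## B Extended Related Work

**Prediction in a given order.** Sharan et al. (2018) prove that windows of length $K/\varepsilon$ are sufficient and necessary in the worst case. Liu and Moitra (2025) learn low-rank sequence models from conditional queries under the stronger criterion of total variation. Both works take the order as given.

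**Choosing an order.** Kim et al. (2025) show that random orders can create computationally hard prediction problems. Biswal et al. (2026) use graphical structure to order Ising variables. Bhargava et al. (2024) study order finding for algebraic branching programs, proving hardness of exact optimization and giving algorithms for generic instances. Narasimhan and Bilmes (2004) minimize mutual information to learn fully observed models of bounded treewidth.

**Submodular optimization.** Equation (A.2) is the greedy subgradient of Edmonds (1970) and Lovász (1983), written for entropy. Projected descent on the Lovász extension appears in Hazan and Kale (2012). Svitkina and Fleischer (2011) introduced random signs for submodular sparsest cut, including the gain from repeated draws, and recursive cutting is a standard route to linear orders. The many-block case of Lemma A.3 follows the domain argument of Imry and Ma (1975). It keeps the gain proportional to the cell size, which allows an inexact predictor and polylogarithmically many examples.

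**Oracle lower bounds.** The lower bounds of Svitkina and Fleischer and of Abboud and Schwartz concern algorithms that see only values of a set function. Condition (R2) uses the same idea of hiding structure below random fluctuations. Theorem A.1 must additionally handle actual samples and adaptively chosen conditioning values. A related square-root threshold occurs for windowed erasure codes (Studholme and Blake, 2006), and Anari et al. (2024) use random codes in lower bounds for parallel sampling. The one-sided comparison of transcript probabilities follows Patarin (2008).
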